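\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition*}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}

\title{Exact Design-Based Inference with Multi-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under multi-way clustered sampling and assignment, the difference in means is asymptotically normal, but the usual cluster-robust estimators are inconsistent for its variance. This paper gives a necessary and sufficient condition for the limit theorem to hold with a consistently estimated variance, for any fixed number of dimensions and unbalanced clusters. The condition asks only that large families of within-cluster pairs contain, with probability tending to one, a single treated--untreated pair. When it fails, no valid Wald interval is uniformly as short as the infeasible one. For the standard assignment mechanisms, a closed-form estimator that does not use the assignment probabilities is consistent whenever any estimator is.
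\end{abstract}

\section{Introduction}

Empirical studies often cluster their standard errors on more than one dimension. \citet{AAIW} gave a design-based account of one-way clustering, in which potential outcomes are fixed and all randomness comes from sampling and assignment. \citet{Yap23} carried this account to two dimensions. The main theorem of that paper says that the difference in means is asymptotically normal when scaled by its design variance. This variance involves unobserved potential outcomes. The plug-in estimator of \citet{CGM} (CGM) can fall on either side of it, and the estimator of \citet{DDG} (CGM2) only bounds it from above. \citet{Yap23} concludes that a researcher must either restrict the treatment effects or accept a conservative interval. The present paper determines when neither concession is needed.

Later work has concentrated on better bounds. \citet{XY} extend the limit theorem to M-estimators and use covariates to shrink CGM2. \citet{Yap26} shows that no quadratic form in the scores is consistent in a general model with heterogeneous means, and derives an optimal conservative one by eigenvalue truncation. For known designs, \citet{AS}, \citet{HMS} and \citet{KR} weight observed pairs by their inverse probabilities and bound the terms that are never observed. Such estimators are asymptotically exact when the bounded terms are negligible and the weighted sums concentrate. In the one-way case, the causal cluster variance (CCV) of \citet{AAIW} removes the excess variance by estimating treatment effects cluster by cluster. These results give sufficient conditions for particular estimators. They do not identify the designs in which some estimator recovers the true variance.

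This paper identifies those designs. Theorem \ref{thm:main} shows that the variance can be estimated consistently if and only if the assignment is \emph{splitting}, a condition that says roughly that no large family of within-cluster pairs escapes having one treated--untreated pair. In that case the limit theorem of \citet{Yap23} holds with a feasible normalization, so coverage is asymptotically exact. Otherwise no valid Wald interval is uniformly as short as the infeasible one. The condition can hold when only a vanishing fraction of the clusters contain both arms. It is not determined by pairwise assignment probabilities, and it holds in designs where inverse probability weighting recovers only half of the variance.

The estimator behind Theorem \ref{thm:main} uses the law of the design, which is often unknown. Theorem \ref{thm:ccv} gives a closed-form multi-way CCV that does not use the assignment probabilities. For each assignment mechanism in \citet{Yap23}, held fixed as the population grows, it is valid, and it is exact whenever exactness is possible. On a balanced grid, Theorem \ref{thm:grid} attains the boundary even when the unknown mechanism drifts with the population. There the condition is simple: with probability tending to one, some row and some column must contain both arms.

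\section{Setting}

Consider a sequence of populations, whose index is suppressed. A population has $n$ units with nonstochastic potential outcomes $y_i(1),y_i(0)$. Let $\bar y(w)$ be the population mean of $y_i(w)$, and define
\[
\tau:=\bar y(1)-\bar y(0),\qquad u_i(w):=y_i(w)-\bar y(w),\qquad \tilde\tau_i:=u_i(1)-u_i(0).
\]
Unit $i$ has a binary sampling indicator $R_i$ and a binary treatment $W_i$. When $R_i=1$, we observe $W_i$ and $Y_i:=y_i(W_i)$. Write $Z_{iw}:=R_i1\{W_i=w\}$.

The units are partitioned into clusters on each of $K$ dimensions, with $K$ fixed. Cluster $c$ has $N_c$ units. Let $\cN_i$ be the set of units sharing a cluster with $i$, including $i$, and put
\[
\cP:=\{(i,j):j\in\cN_i\},\quad d_i:=|\cN_i|,\quad d:=\max_i d_i,\quad \Lambda:=|\cP|=\sum_i d_i,\quad \Delta:=d^2/\Lambda .
\]
The sum of $N_c^2$ over one dimension is at most $\Lambda$, and the sum over all dimensions is at least $\Lambda$.

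\begin{assumption}\label{a:indep}
If no unit of a set $I$ shares a cluster with a unit of a set $J$, then $(R_i,W_i)_{i\in I}$ and $(R_j,W_j)_{j\in J}$ are independent. The vectors $R$ and $W$ are independent. For $w=0,1$, $b_w:=E[Z_{iw}]$ does not depend on $i$.
\end{assumption}

This is Assumption 1 of \citet{Yap23}, with independence stated for sets of units instead of pairs. The central limit theorem invoked there, from \citet{Yap24}, also requires more than pairwise independence. The assumption covers the two mechanisms of \citet{Yap23}, which are recalled next. Both have $K=2$, with clusters indexed by $g$ and $h$.

\subsection{Sampling and Assignment on Separate Dimensions}\label{s:sep}
Clusters on the first dimension are sampled independently with probability $q$, and units in sampled clusters independently with probability $p$. Clusters on the second dimension draw iid propensities $B_h\in[0,1]$. Given these, units are treated independently with probability $B_{h(i)}$.

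\subsection{Assignment Clustered on Two Dimensions}\label{s:two}
Here $W_i=1\{\varepsilon_i<A_{g(i)}B_{h(i)}\}$. The variables $A_g\in[0,1]$, $B_h\in[0,1]$ and $\varepsilon_i\sim U[0,1]$ form three independent iid families, and $A_g,B_h$ have means $\mu_A,\mu_B\in(0,1)$. The case of binary $A_g$ and $B_h$ is called the AND design. Sampling is complete or is generated in the same way.

\section{Least Squares Estimator and Its Variance}

Let $\bar Y_w$ be the mean outcome of the sampled units in arm $w$. The least squares estimator is $\hat\tau:=\bar Y_1-\bar Y_0$. Ratios with a zero denominator are set to zero. Define
\[
\eta_i:=\frac{Z_{i1}u_i(1)}{b_1}-\frac{Z_{i0}u_i(0)}{b_0},\qquad \sigma^2:=\Var\Big(\sum_i\eta_i\Big).
\]
The statistic in Theorem 1 of \citet{Yap23} is $n(\hat\tau-\tau)/\sigma$. This section first characterizes when $\sigma$ can be replaced by an estimate, and then turns to unknown assignment mechanisms.

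\subsection{Large Sample Properties with an Estimated Variance}\label{s:main}

\begin{assumption}\label{a:reg}
(i) $\Delta\to0$. (ii) For a constant $\kappa>0$, $E[Z_{iw}Z_{jw}]\ge\kappa$ for all $(i,j)\in\cP$ and $w=0,1$.
\end{assumption}

Let $\cY(C)$ be the set of potential outcomes with $|y_i(w)|\le C$ and $\sigma^2\ge\Lambda/C$. A limit holds \emph{uniformly} if it holds uniformly over $\cY(C)$ for every fixed $C$.

Assumption 2 of \citet{Yap23} places the outcomes in some $\cY(C)$. Because $\Var(\sum_iZ_{iw})\le b_w\Lambda$, it also implies that $\Delta\to0$ and that $b_0,b_1$ are bounded away from zero. Part (ii) adds that two neighbors can be observed in the \emph{same} arm. This is automatic if neither sampling nor treatment is negatively correlated, as in Sections \ref{s:sep} and \ref{s:two}, since then $E[Z_{iw}Z_{jw}]\ge b_w^2$. Nothing is assumed about the probability of \emph{different} arms.

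\begin{definition*}
A \emph{rectangle family} consists of one dimension and nonrandom subsets $I_c,J_c$ of each cluster $c$ on that dimension. The subsets may overlap or be empty. The \emph{mass} of the family is $\sum_c|I_c||J_c|$. The family is \emph{split} if, for at least one $c$, $I_c$ contains a treated unit and $J_c$ contains an untreated unit. The assignment is \emph{splitting} if, for every $\epsilon>0$, the probability of being split tends to one uniformly over the families of mass at least $\epsilon\Lambda$.
\end{definition*}

In the next theorem, an estimator may use the sample, the cluster labels of the population, the law of $(R,W)$ and auxiliary randomization. Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ standard normal quantile.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:indep} and \ref{a:reg}, the following are equivalent.
\begin{enumerate}
\item[(a)] The assignment is splitting.
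\item[(b)] There is an estimator $\hat\sigma$ such that, uniformly,
\[
\frac{\hat\sigma}{\sigma}\xrightarrow{p}1\qquad\text{and}\qquad\frac{n(\hat\tau-\tau)}{\hat\sigma}\xrightarrow{d}N(0,1).
\]
\item[(c)] There is an estimator $\hat\sigma\ge0$ such that, uniformly, $\hat\sigma\le\sigma(1+o_P(1))$ and the interval $\hat\tau\pm z\hat\sigma/n$ covers $\tau$ with probability at least $1-\alpha-o(1)$.
\end{enumerate}
\end{theorem}

The criterion involves the assignment alone. Sampling changes the variance, but has no effect on whether it can be estimated.

To see where the criterion comes from, let $\hat U_i:=Y_i-\bar Y_{W_i}$, $\hat b_w:=n^{-1}\sum_iZ_{iw}$ and $\hat\eta_i:=(Z_{i1}/\hat b_1-Z_{i0}/\hat b_0)\hat U_i$. The plug-in estimator $\hat V_{CGM}:=\sum_{\cP}\hat\eta_i\hat\eta_j$ satisfies
\begin{equation}\label{e:cgm}
\hat V_{CGM}=\sigma^2+\sum_{\cP}\tilde\tau_i\tilde\tau_j+O_P(\Lambda\sqrt\Delta).
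\end{equation}
The bias term, found by \citet{Yap23}, equals $\Theta_{11}+\Theta_{00}-2\Theta_{10}$, where $\Theta_{ww'}:=\sum_{\cP}u_i(w)u_j(w')$. Only $\Theta_{10}$ is hard to estimate. Its summand for $(i,j)$ is seen only if the pair is \emph{discordant}, meaning that $W_i=1$ and $W_j=0$. The proof shows that, under (a), one can select a growing number of observed discordant pairs that behave like independent uniform draws from $\cP$.

\subsection{Variance Estimators for Unknown Mechanisms}\label{s:unknown}

The selection just described solves a large flow problem that depends on the design. A closed form is available under the following restriction, which both mechanisms above satisfy. The \emph{type} $\omega$ of a pair $(i,j)\in\cP$ with $i\ne j$ is the set of dimensions on which $i$ and $j$ share a cluster. Let $\cP_\omega$ collect the pairs of type $\omega$.

\begin{assumption}\label{a:type}
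$P(W_i=1,W_j=0)$ takes a common, unknown value $\delta_\omega$ on each nonempty $\cP_\omega$.
\end{assumption}

Suppose the sampling probabilities $\pi_{ij}:=E[R_iR_j]$ are known. They equal one if the whole population is observed. Define
\[
\hat\theta_\omega^{ww'}:=\frac{\sum_{\cP_\omega}Z_{iw}Z_{jw'}\hat U_i\hat U_j/\pi_{ij}}{\sum_{\cP_\omega}Z_{iw}Z_{jw'}/\pi_{ij}},\qquad
\hat\Lambda_\omega:=\sum_{\cP_\omega}\frac{R_iR_j}{\pi_{ij}},
\]
\[
\hat V_{CCV}:=\hat V_{CGM}-\sum_{\omega}\hat\Lambda_\omega\big(\hat\theta_\omega^{11}+\hat\theta_\omega^{00}-2\hat\theta_\omega^{10}\big),
\]
where the last sum runs over the types that have a discordant pair in the sample. Negative variance estimates are replaced by zero when forming intervals.

Group the units into \emph{blocks}, putting $i$ and $j$ in the same block when $W_i=W_j$ almost surely. Let $\mathcal B$ be the set of blocks. Let $\underline\delta$ be the smallest positive $\delta_\omega$, or one if there is none.

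\begin{theorem}\label{thm:ccv}
Under Assumptions \ref{a:indep}, \ref{a:reg} and \ref{a:type}, uniformly,
\[
\hat V_{CCV}=\sigma^2+\sum_{B\in\mathcal B}\Big(\sum_{i\in B}\tilde\tau_i\Big)^2+O_P\Big(\Lambda\sqrt{\Delta/\underline\delta}\Big).
\]
\end{theorem}

The middle term is the block version of Neyman's unidentified term. To first order, it is also the bias of the connected components estimator of \citet{KR}, which requires the joint assignment probabilities. Neither those probabilities nor the blocks are needed to compute $\hat V_{CCV}$.

\begin{corollary}\label{cor:ccv}
Suppose in addition that $\Delta/\underline\delta\to0$. Then the Wald interval based on $\hat V_{CCV}$ has coverage at least $1-\alpha-o(1)$ uniformly. The assignment is splitting if and only if $\sum_{B\in\mathcal B}|B|^2=o(\Lambda)$, and in that case $\hat V_{CCV}/\sigma^2\xrightarrow{p}1$ uniformly.
\end{corollary}

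If the laws of $A_g$ and $B_h$ are fixed, then $\underline\delta$ is bounded away from zero and the corollary applies. In Section \ref{s:sep}, the blocks are single units unless $B_h$ is binary. In Section \ref{s:two}, a pair sharing only its $g$ cluster has
\[
\delta_\omega=\mu_A\mu_B-E[A_g^2]\mu_B^2\ge\mu_A\mu_B(1-\mu_B)>0,
\]
and similarly for $h$. Each block therefore lies in one intersection $(g,h)$, and inference is exact whenever the squared intersection sizes sum to $o(\Lambda)$. This includes the AND design, although all of its randomization takes place at the cluster level.

The condition $\Delta/\underline\delta\to0$ can be dropped on a balanced grid.

\begin{assumption}\label{a:grid}
The clusters are the rows and columns of a $G\times H$ grid with one unit per cell, where $G\asymp H\to\infty$. Treatment is $W_{gh}=f(A_g,B_h,\varepsilon_{gh})$, with all arguments iid uniform. Sampling has the same form, with another function and independent arguments. Both functions are unknown and may change along the sequence, with $b_0,b_1$ bounded away from zero.
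\end{assumption}

There are now two types, row pairs and column pairs. For type $\omega$ and each integer $1\le m\le\log G$, draw uniformly at random $m$ subgrids of size $\lfloor G/m\rfloor\times\lfloor H/m\rfloor$, no two of which share a row or a column. Take the largest $m$ for which each subgrid contains a sampled discordant pair of type $\omega$. Choose one such pair uniformly from each subgrid, and let $\check\theta_\omega$ be the average of $\hat U_i\hat U_j$ over the chosen pairs. Set $\check\theta_\omega=0$ if no $m$ qualifies. Define
\[
\hat V_{grid}:=\hat V_{CGM}-\sum_\omega|\cP_\omega|\big(\hat\theta_\omega^{11}+\hat\theta_\omega^{00}-2\check\theta_\omega\big),
\]
summing over both types. The $\pi_{ij}$ cancel, so this estimator needs only the sample, $G$ and $H$.

\begin{theorem}\label{thm:grid}
Assumption \ref{a:grid} implies Assumptions \ref{a:indep}--\ref{a:type}. Under it, the assignment is splitting if and only if
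\begin{equation}\label{e:grid}
P(\text{some row contains both arms})\to1\quad\text{and}\quad P(\text{some column contains both arms})\to1 .
\end{equation}
In that case $\hat V_{grid}/\sigma^2\xrightarrow{p}1$ uniformly.
\end{theorem}

\section{Illustrations}

This section computes large-sample limits for three designs that \citet{Yap23} studies by simulation, leaving out the idiosyncratic noise. Take a $G\times G$ grid with $G$ even, $y_{gh}(0)=0$ and $y_{gh}(1)=(-1)^ga_1+(-1)^ha_2$. Let $\rho_1$ and $\rho_2$ be the values of $E[Z_{i1}Z_{j1}]/b_1^2$ for row pairs and column pairs. The sums of $\tilde\tau_i\tilde\tau_j$ over these pairs are $G^3a_1^2+O(G^2)$ and $G^3a_2^2+O(G^2)$, so \eqref{e:cgm} gives
\[
\frac{\hat V_{CGM}}{\sigma^2}\xrightarrow{p}\frac{\rho_1a_1^2+\rho_2a_2^2}{(\rho_1-1)a_1^2+(\rho_2-1)a_2^2}.
\]

\begin{table}[h]
\centering\small
\caption{Large-Sample Limits for Three Designs}\label{t:lim}
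\begin{tabular}{lccccc}
\toprule
Design & $(a_1,a_2)$ & $(\rho_1,\rho_2)$ & $\hat V_{CGM}/\sigma^2$ & $\hat V_{CCV}/\sigma^2$ & Length ratio\\
\midrule
D1: AND, $\mu_A=\mu_B=1/\sqrt2$ & $(1,1)$ & $(\sqrt2,\sqrt2)$ & 3.41 & 1 & 0.54\\
D3: two-way sampling, rate $1/4$ & $(1,1)$ & $(4,4)$ & 1.33 & 1 & 0.87\\
D4: $q=0.05$, $B_h$ uniform & $(1/2,2)$ & $(20,4/3)$ & 1.70 & 1 & 0.77\\
\bottomrule
\end{tabular}
\end{table}

The last column of Table \ref{t:lim} is the length of the CCV interval relative to the CGM interval. CGM2 and the eigenvalue truncation of \citet{Yap26} are at least as large as CGM in every sample. In the AND design with $\mu_A=\mu_B=\mu$, the limit for CGM is $1/(1-\mu)$, so the gain can be arbitrarily large.

Two limitations remain. The results keep the lower bound $\sigma^2\ge\Lambda/C$ of \citet{Yap23}, and so exclude populations in which clustering contributes little variance. Also, outside the cases of Corollary \ref{cor:ccv} and Theorem \ref{thm:grid}, the boundary is attained here only with knowledge of the design.

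\appendix

\section{Counterexamples for Pairwise Probabilities}

Take a fully sampled $G\times G$ grid in which the rows draw independent propensities. A propensity equals $1/2$ with probability $\gamma\le1/2$. Otherwise it equals $\nu$ or $1-\nu$ with equal chances, where $\nu\le1/2$. Given the propensities, units are treated independently. Each unit is treated with probability $1/2$, and a row pair is discordant with probability
\[
\delta=\gamma/4+(1-\gamma)\nu(1-\nu).
\]
A given row contains both arms with probability of order $\gamma+\min(1,G\nu)$, and the column condition in \eqref{e:grid} always holds. By Theorem \ref{thm:grid}, the assignment is splitting if and only if $G\gamma+G^2\nu\to\infty$.

First compare $(\gamma,\nu)=(0,G^{-3/2})$ with $(\gamma,\nu)=(4G^{-3/2}(1-G^{-3/2}),0)$. These designs have the same $\delta>0$. Hence they have the same pairwise probabilities, and the same $\sigma^2$ in every population. Yet $\sigma^2$ is consistently estimable under the first design and not under the second.

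Next take $(\gamma,\nu)=(G^{-3/2},G^{-7/4})$, with $G$ even and $y_{gh}(1)=y_{gh}(0)=(-1)^g$. The assignment is splitting, so $\hat V_{grid}$ is consistent. In the expansion of $\sigma^2$, each row pair contributes
\[
(1-4\delta)\{u_i(1)u_j(1)+u_i(0)u_j(0)+u_i(1)u_j(0)+u_i(0)u_j(1)\}.
\]
Pairs in different rows contribute nothing and the diagonal contributes $O(G^2)$, so $\sigma^2\sim4G^3$. The Horvitz--Thompson variance estimator divides each observed product by its probability of being observed. It estimates the first two products consistently. With probability tending to one, no row has propensity $1/2$, and the other rows produce $O_P(G^3\nu)$ discordant pairs. The estimate of the last two products is therefore $O_P(G^3\nu/\delta)=o_P(G^3)$. The estimator converges to half of the variance, even after the diagonal correction of \citet{AS}, and a nominal 95\% interval has limiting coverage of about 83\%.

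\section{Proofs}

\subsection{Proofs for Section \ref{s:main}}

For $e=(i,j)\in\cP$, let $d_e:=\max(d_i,d_j)$ and $\delta_e:=P(W_i=1,W_j=0)$. Assumption \ref{a:indep} gives $E[W_i]=b_1/(b_0+b_1)$ for all $i$, so
\begin{equation}\label{e:reverse}
P(W_i=0,W_j=1)=\delta_e .
\end{equation}
Assumption \ref{a:reg} gives $b_w\ge\kappa$, and $E[R_iR_j]\ge\kappa$ on $\cP$. Call $e,e'\in\cP$ \emph{adjacent} if a unit of $e$ shares a cluster with a unit of $e'$. Every pair is adjacent to itself.

\begin{lemma}\label{l:count}
A pair $e$ is adjacent to at most $4d^2$ pairs, and to at most $4d_e^2$ pairs $e'$ with $d_{e'}\le d_e$. If $X_e$ and $X_{e'}$ are independent for nonadjacent $e,e'$, then $\Var(\sum_eX_e)\le4d^2\sum_eE[X_e^2]$. In particular, a sum of bounded $X_e$ is within $O_P(\Lambda\sqrt\Delta)$ of its mean.
\end{lemma}

\begin{proof}
One of the two endpoints of $e'$ lies in $\cN_i\cup\cN_j$, which has at most $2d_e$ elements. Given that endpoint, there are at most $d$ choices for the other, and at most $d_e$ if $d_{e'}\le d_e$. For the variance, bound each covariance between adjacent pairs by $(E[X_e^2]+E[X_{e'}^2])/2$.
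\end{proof}

The next lemma collects the infeasible limit theory, which for $K=2$ is due to \citet{Yap23,Yap24}. The normal approximation is the standard local dependence argument.

\begin{lemma}\label{l:clt}
Uniformly over $|y_i(w)|\le C$, the expansion \eqref{e:cgm} holds, and
\[
\max_iR_i|\hat U_i-u_i(W_i)|=O_P(\sqrt\Delta),\qquad n(\hat\tau-\tau)=\sum_i\eta_i+o_P(\sqrt\Lambda).
\]
Uniformly over $\cY(C)$, $n(\hat\tau-\tau)/\sigma\xrightarrow{d}N(0,1)$.
\end{lemma}

\begin{proof}
Since $\Lambda\le nd$, we have $\Lambda/n^2\le\Delta$. The sums $\sum_i(Z_{iw}-b_w)$ and $\sum_iZ_{iw}u_i(w)$ have mean zero and variance $O(\Lambda)$. Hence $\hat b_w=b_w+O_P(\sqrt\Delta)$ and
\[
\bar Y_w-\bar y(w)=\frac{\sum_iZ_{iw}u_i(w)}{n\hat b_w}=O_P(\sqrt\Delta).
\]
This gives both displayed claims, and $\max_i|\hat\eta_i-\eta_i|=O_P(\sqrt\Delta)$. As $E[\eta_i]=\tilde\tau_i$, the mean of $\sum_\cP\eta_i\eta_j$ is $\sigma^2+\sum_\cP\tilde\tau_i\tilde\tau_j$. Lemma \ref{l:count} now yields \eqref{e:cgm}.

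Put $x_i:=(\eta_i-\tilde\tau_i)/\sigma$ and $T:=\sum_ix_i=\sum_i\eta_i/\sigma$. The Wasserstein distance from $T$ to $N(0,1)$ is at most the supremum of $|E[T\phi(T)-\phi'(T)]|$ over $\phi$ with $\|\phi\|_\infty,\|\phi'\|_\infty,\|\phi''\|_\infty\le2$ \citep[Theorem 3.1]{Ross}. Let $T_i$ omit from $T$ the units in $\cN_i$, and let $T_{ij}$ omit those in $\cN_i\cup\cN_j$. Then $T_i$ is independent of $x_i$, $T_{ij}$ is independent of $(x_i,x_j)$, and both are within $O(d/\sigma)$ of $T$. By Taylor's theorem,
\[
E[T\phi(T)]=\sum_iE[x_i\{\phi(T)-\phi(T_i)\}]=\sum_\cP E[x_ix_j]E[\phi'(T_{ij})]+O(\Lambda d/\sigma^3).
\]
Replacing $T_{ij}$ by $T$ costs another $O(\Lambda d/\sigma^3)$, and $\sum_\cP E[x_ix_j]=1$. The distance is thus $O(\Lambda d/\sigma^3)=O(\sqrt\Delta)$.
\end{proof}

Let $D^*$ be the set of discordant pairs in $\cP$, and let $D\subseteq D^*$ contain those with both units sampled. Call a random subset of $\cP$ \emph{hitting} if, for every $\epsilon>0$, it meets $S$ with probability tending to one, uniformly over nonrandom $S\subseteq\cP$ with $|S|\ge\epsilon\Lambda$.

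A large set of pairs need not contain a large rectangle. The next lemma builds rectangles from the neighborhoods of single pairs, in the spirit of dependent random choice \citep{FS}.

\begin{lemma}\label{l:rect}
If the assignment is splitting, then $D^*$ is hitting.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, $|S|\ge\epsilon\Lambda$ and $P(D^*\cap S=\emptyset)\ge\epsilon$.

\emph{Step 1: discard pairs that are often discordant.} Put $L:=16/\epsilon^2$, $S_1:=\{e\in S:\delta_e>Ld_e^2/\Lambda\}$ and $X:=\sum_{e\in S_1}1\{e\in D^*\}/\delta_e$, so that $E[X]=|S_1|$. The covariance of the terms for $e$ and $e'$ is at most $1/\delta_e$, and is zero unless they are adjacent. Ordering them so that $d_{e'}\le d_e$, Lemma \ref{l:count} gives
\[
\Var(X)\le2\sum_{e\in S_1}\frac{4d_e^2}{\delta_e}\le\frac{8\Lambda|S_1|}{L}.
\]
If $S_1$ is nonempty, Chebyshev's inequality gives $\epsilon\le P(X=0)\le8\Lambda/(L|S_1|)$. Hence $|S_1|\le\epsilon\Lambda/2$.

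\emph{Step 2: pass to one dimension.} Put $\beta:=\epsilon/(4K)$. On some dimension, at least $2\beta\Lambda$ pairs of $S\setminus S_1$ lie within clusters. Keep only these pairs, and let $c(i)$ be the cluster of $i$ on that dimension. A unit with $N_{c(i)}<\beta d_i/2$ belongs to at most $2N_{c(i)}<\beta d_i$ of them. Removing all pairs that contain such a unit loses at most $\beta\Lambda$ pairs. The remaining set $S'$ has $|S'|\ge\beta\Lambda$. Each $e\in S'$ in cluster $c$ has $d_e\le2N_c/\beta$, so
\begin{equation}\label{e:small}
\delta_e\le L'N_c^2/\Lambda,\qquad L':=4L/\beta^2 .
\end{equation}

\emph{Step 3: form rectangles.} Let $J(i):=\{j:(i,j)\in S'\}$ and $I(j):=\{i:(i,j)\in S'\}$. Call a pair $(i,j)\in S'$ in cluster $c$ \emph{rich} if both $J(i)$ and $I(j)$ have at least $\beta N_c/4$ elements. At most $2\sum_c\beta N_c^2/4\le\beta\Lambda/2$ pairs of $S'$ are not rich. So the clusters that contain a rich pair have $\sum N_c^2\ge\beta\Lambda/2$.

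Put $\lambda:=\min\{\beta/2,\epsilon/(4L')\}$. Eventually $N_c^2\le\Delta\Lambda\le\lambda\Lambda$ for every $c$, so some collection $\mathcal C$ of these clusters has $\lambda\Lambda\le\sum_{\mathcal C}N_c^2\le2\lambda\Lambda$. For $c\in\mathcal C$, choose a rich pair $(i_c,j_c)$ in $c$, and set $I_c:=I(j_c)$ and $J_c:=J(i_c)$. Use empty sets in the other clusters. This family has mass at least $(\beta/4)^2\lambda\Lambda$.

\emph{Step 4: the family often fails to split.} Suppose $D^*\cap S=\emptyset$. If some $i\in I_c$ is treated, then $(i,j_c)\in S$ forces $W_{j_c}=1$. If some $j\in J_c$ is untreated, then $(i_c,j)\in S$ forces $W_{i_c}=0$. So the family can be split only if $(W_{i_c},W_{j_c})=(0,1)$ for some $c\in\mathcal C$. By \eqref{e:reverse} and \eqref{e:small}, the latter event has probability at most $2\lambda L'\le\epsilon/2$. The family therefore fails to split with probability at least $\epsilon/2$, a contradiction.
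\end{proof}

The next lemma turns hitting into uniform sampling. It combines the coupling of \citet{Strassen} with subsamples that share no cluster, a device also used for cross-fitting by \citet{CKMS}.

\begin{lemma}\label{l:select}
Let $D'$ be $D^*$ or $D$, suppose it is hitting, and fix $m$. There are pairs $e_1,\dots,e_m\in\cP$, computed from $D'$, its law, the cluster labels and auxiliary randomization, with two properties. With probability tending to one, they all lie in $D'$ and no two are adjacent. Their joint law is within $o(1)$ in total variation of the uniform law on $\cP^m$.
\end{lemma}

\begin{proof}
Give every cluster on every dimension an independent uniform color in $\{1,\dots,m\}$. Let $r_e\le2K$ be the number of clusters containing a unit of $e$. Put $e$ in $\cP_s$ if all these clusters have color $s$ and an independent coin with success probability $m^{r_e-2K}$ succeeds. Then $P(e\in\cP_s)=\vartheta:=m^{-2K}$, and Lemma \ref{l:count} gives $|\cP_s|/(\vartheta\Lambda)\xrightarrow{p}1$.

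Condition on $\cP_1,\dots,\cP_m$. If one of them is empty, choose the pairs arbitrarily. Otherwise let $D_s:=D'\cap\cP_s$. Units that appear in different $\cP_s$ share no cluster, so $D_1,\dots,D_m$ are independent.

For each $s$, form a network as follows. Join the source to each possible value $x$ of $D_s$ with capacity $P(D_s=x)$. Join $x$ to each $e\in x$ with infinite capacity. Join each $e\in\cP_s$ to the sink with capacity $1/|\cP_s|$. If a finite cut leaves the set $S$ of pairs on the sink side, it must cut the sink edges of $\cP_s\setminus S$ and the source edges of all $x$ that meet $S$. By the max-flow min-cut theorem, there is a flow of value at least
\[
\min_{S\subseteq\cP_s}\big\{1-|S|/|\cP_s|+P(D'\cap S\ne\emptyset)\big\}.
\]
Suppose $|\cP_s|\ge\vartheta\Lambda/2$. The expression in braces is at least $1-2\epsilon/\vartheta$ if $|S|<\epsilon\Lambda$, and at least $1-o(1)$ otherwise. As $\epsilon$ is arbitrary, the value is $1-o(1)$, uniformly over such $\cP_s$.

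Complete the flow to a probability law by coupling the unused source and sink masses independently. Under this law, $x$ is distributed as $D_s$, $e$ is uniform on $\cP_s$, and $e\in x$ with probability $1-o(1)$. Draw $e_s$ from the conditional law of $e$ given $x=D_s$, using independent randomization for each $s$. Given the $\cP_s$, the $e_s$ are then independent and uniform on their respective sets. They all lie in $D'$ with probability tending to one.

Finally, remove the conditioning. For $\mathbf a\in\cP^m$, put $Q(\mathbf a):=P(a_s\in\cP_s\text{ for all }s)/(\vartheta\Lambda)^m$. Then
\[
\sum_{\mathbf a}\big|P((e_1,\dots,e_m)=\mathbf a)-Q(\mathbf a)\big|\le E\Big|1-\prod_s\frac{|\cP_s|}{\vartheta\Lambda}\Big|\to0
\]
by bounded convergence. Moreover, $Q(\mathbf a)=\Lambda^{-m}$ if no two entries of $\mathbf a$ are adjacent, and $Q(\mathbf a)=0$ otherwise. By Lemma \ref{l:count}, tuples of the second kind form a fraction at most $2m^2\Delta\to0$ of $\cP^m$.
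\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} By Lemma \ref{l:rect}, $D^*$ is hitting. Apply Lemma \ref{l:select} to $D^*$. The resulting pairs are independent of $R$. Pairs that are mutually nonadjacent are sampled independently, each with probability at least $\kappa$. Hence, uniformly over $|S|\ge\epsilon\Lambda$,
\[
P(D\cap S=\emptyset)\le E\big[(1-\kappa)^{\#\{s:\,e_s\in S\}}\big]+o(1)\le(1-\kappa\epsilon)^m+o(1).
\]
Since $m$ is arbitrary, the observed set $D$ is hitting.

Now apply Lemma \ref{l:select} to $D$. Its conclusions hold for each fixed $m$, so they also hold for some $m\to\infty$ that grows slowly enough. This sequence depends only on the design. With $e_s=(i_s,j_s)$, define
\[
\hat\Theta_{10}:=\frac\Lambda m\sum_{s=1}^m1\{e_s\in D\}\hat U_{i_s}\hat U_{j_s},\qquad
\hat\Theta_{ww}:=\sum_\cP\frac{Z_{iw}Z_{jw}\hat U_i\hat U_j}{E[Z_{iw}Z_{jw}]} .
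\]
By Lemmas \ref{l:clt} and \ref{l:select}, $\hat\Theta_{10}/\Lambda=m^{-1}\sum_su_{i_s}(1)u_{j_s}(0)+o_P(1)$. For iid uniform pairs, this average has mean $\Theta_{10}/\Lambda$ and variance $O(1/m)$. The total variation bound therefore gives $\hat\Theta_{10}=\Theta_{10}+o_P(\Lambda)$. Lemmas \ref{l:count} and \ref{l:clt} give $\hat\Theta_{ww}=\Theta_{ww}+o_P(\Lambda)$. By \eqref{e:cgm},
\[
\hat\sigma^2:=\max\{0,\ \hat V_{CGM}-\hat\Theta_{11}-\hat\Theta_{00}+2\hat\Theta_{10}\}=\sigma^2+o_P(\Lambda)
\]
uniformly. Since $\sigma^2\ge\Lambda/C$, Lemma \ref{l:clt} yields (b).

\emph{(b) implies (c).} This is immediate.

\emph{(c) implies (a).} The argument uses Le Cam's method of two priors. Suppose (c) holds and (a) fails. Along a subsequence there is a rectangle family of mass $M\ge\epsilon\Lambda$ such that the event $F$ that it is not split has $P(F)\ge\epsilon$. Let $\mu^*$ be the expected number of discordant pairs in $\bigcup_cI_c\times J_c$. That number is zero on $F$, so Lemma \ref{l:count} and Chebyshev's inequality give $\epsilon(\mu^*)^2\le4\Delta\Lambda^2$. Thus $\mu^*=o(\Lambda)$. Put
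\[
\zeta_{iw}:=Z_{iw}/b_w-1,\qquad X_c:=\sum_{i\in I_c}\zeta_{i1},\qquad X'_c:=\sum_{j\in J_c}\zeta_{j0},\qquad V:=\sum_cE[X_c^2+X_c'^2].
\]
Since $E[\zeta_{i1}\zeta_{j0}]=E[Z_{i1}Z_{j0}]/(b_1b_0)-1$,
\[
\sum_cE[X_cX'_c]=-M+o(\Lambda),\qquad\text{and so}\qquad 2M-o(\Lambda)\le V=O(\Lambda).
\]
Pass to a further subsequence on which $V/\Lambda\to v_0^2$ and $(V+2M)/\Lambda\to v_1^2$, where $0<v_0<v_1$.

Draw the potential outcomes, independently of $(R,W)$, as
\[
y_i(1)=s_c1\{i\in I_c\},\qquad y_i(0)=s'_c1\{i\in J_c\}\qquad(i\in c).
\]
The pairs $(s_c,s'_c)$ are independent across $c$, and each coordinate is a uniform sign. Under prior 0, $s_c$ and $s'_c$ are independent. Under prior 1, $s_c=s'_c$. Let $P_0,P_1$ be the resulting joint laws. Given $(R,W)$ in $F$, the outcomes in cluster $c$ involve at most one of $s_c,s'_c$. Hence, on $F$, the data have the same law under $P_0$ and $P_1$.

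Next we compute $\sigma$. Because $\sum_iu_i(w)=0$,
\begin{equation}\label{e:prior}
\sum_i\eta_i=\sum_c(s_cX_c-s'_cX'_c)-\bar y(1)\sum_i\zeta_{i1}+\bar y(0)\sum_i\zeta_{i0}.
\end{equation}
Under both priors $E[\bar y(w)^2]\le\Lambda/n^2\to0$, so the last two terms have design standard deviation $o_P(\sqrt\Lambda)$. The design variance of the first term is a sum over $(i,j)\in\cP$ of bounded functions of the signs attached to the clusters of $i$ and $j$. By Lemma \ref{l:count}, applied under the prior, it is within $o_P(\Lambda)$ of its prior mean. That mean is $V$ under prior 0 and $V+2M+o(\Lambda)$ under prior 1. Thus $\sigma/\sqrt\Lambda\xrightarrow{p}v_\ell$ under $P_\ell$. In particular, for a large fixed $C$, both priors put mass tending to one on $\cY(C)$.

Fix $v\in(v_0,v_1)$. By (c), $P_0(\hat\sigma>v\sqrt\Lambda)\to0$, and hence $P_1(F,\ \hat\sigma>v\sqrt\Lambda)\to0$. Also by (c), $\hat\sigma\le(v_1+o_P(1))\sqrt\Lambda$ under $P_1$.

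Under $P_1$, Lemma \ref{l:clt} and \eqref{e:prior} give $n(\hat\tau-\tau)=\sum_cs_c(X_c-X'_c)+o_P(\sqrt\Lambda)$. Lemma \ref{l:count} gives $\sum_c(X_c-X'_c)^2=v_1^2\Lambda+o_P(\Lambda)$, while $\max_c|X_c-X'_c|=O(d)=o(\sqrt\Lambda)$. Apply the Berry--Esseen theorem to the signs, conditionally on $(R,W)$. It shows that the conditional law of $n(\hat\tau-\tau)/(v_1\sqrt\Lambda)$ converges in probability to $N(0,1)$. Since $F$ is determined by $W$, the coverage probability under $P_1$ is at most
\[
P(F)\{2\Phi(zv/v_1)-1\}+\{1-P(F)\}(1-\alpha)+o(1).
\]
As $P(F)\ge\epsilon$ and $v<v_1$, its limit superior is below $1-\alpha$. This contradicts (c).
\end{proof}

\subsection{Proofs for Section \ref{s:unknown}}

\begin{proof}[Proof of Theorem \ref{thm:ccv}]
Let $r:=\Lambda\sqrt{\Delta/\underline\delta}$. Each $\hat\theta_\omega^{ww'}$ is a weighted average or zero, and $\hat\Lambda_\omega\le\Lambda/\kappa$. By Lemma \ref{l:clt}, replacing $\hat U_i$ by $u_i(W_i)$ changes the correction by $O_P(\Lambda\sqrt\Delta)$. Make this replacement. By Lemma \ref{l:count}, $\hat\Lambda_\omega=|\cP_\omega|+O_P(\Lambda\sqrt\Delta)$.

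Fix $\omega,w,w'$. Under Assumption \ref{a:type}, $p:=P(W_i=w,W_j=w')$ is constant on $\cP_\omega$. It is at least $\kappa$ if $w=w'$, and equals $\delta_\omega$ otherwise. Suppose $p>0$. For bounded nonrandom $\psi_{ij}$, Lemma \ref{l:count} gives
\[
T(\psi):=\sum_{\cP_\omega}\frac{Z_{iw}Z_{jw'}\psi_{ij}}{\pi_{ij}\,p}=\sum_{\cP_\omega}\psi_{ij}+O_P\big(\Lambda\sqrt{\Delta/p}\big),
\]
because each summand has mean $\psi_{ij}$ and second moment $O(1/p)$. Take $\psi_{ij}=u_i(w)u_j(w')$. Then $T(1)\hat\theta_\omega^{ww'}=T(\psi)$, even if $T(1)=0$, and $\hat\theta_\omega^{ww'}$ is bounded. Hence
\begin{equation}\label{e:hajek}
|\cP_\omega|\,\hat\theta_\omega^{ww'}=\sum_{\cP_\omega}u_i(w)u_j(w')+O_P\big(\Lambda\sqrt{\Delta/p}\big).
\end{equation}

Consider a type with $\delta_\omega>0$. Since $\cP_\omega$ is symmetric, its correction term equals $\sum_{\cP_\omega}\tilde\tau_i\tilde\tau_j+O_P(r)$. The term is omitted only when $T(1)=0$ for $(w,w')=(1,0)$. On that event $|\cP_\omega|=\big|T(1)-|\cP_\omega|\big|$, so the omission costs $O_P(r)$. A type with $\delta_\omega=0$ is almost surely omitted.

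By \eqref{e:cgm}, what remains is the sum of $\tilde\tau_i\tilde\tau_j$ over the pairs $e\in\cP$ with $\delta_e=0$, including the diagonal. By \eqref{e:reverse}, these are the pairs in $\cP$ that lie within a block. Two units in one block have equal and nondegenerate treatments, so they are dependent and must share a cluster. The remaining sum is therefore $\sum_B(\sum_{i\in B}\tilde\tau_i)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ccv}]
Theorem \ref{thm:ccv} gives $\hat V_{CCV}\ge\sigma^2(1-o_P(1))$, so coverage follows from Lemma \ref{l:clt}. If $\sum_B|B|^2=o(\Lambda)$, then $\hat V_{CCV}/\sigma^2\xrightarrow{p}1$, and Theorem \ref{thm:main} shows that the assignment is splitting. Otherwise, along a subsequence, the within-block pairs make up a fraction of $\cP$ bounded away from zero. Almost surely none of them is discordant, so by Lemma \ref{l:rect} the assignment is not splitting.
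\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Assumptions \ref{a:indep} and \ref{a:type} hold by construction, and $\Delta=(G+H-1)/(GH)\to0$. Two units in one row or column are iid given their shared variables, so $E[Z_{iw}Z_{jw}]\ge b_w^2$. This verifies Assumption \ref{a:reg}. Taking $I_c=J_c=c$ for all rows, or for all columns, gives a family with mass of order $\Lambda$. Hence splitting implies \eqref{e:grid}.

Now assume \eqref{e:grid}. It suffices to prove that $\hat V_{grid}$ is consistent, since splitting then follows from Theorem \ref{thm:main}. By \eqref{e:cgm}, and by \eqref{e:hajek} with $w=w'$, we need only show that $\check\theta_\omega-\theta_\omega\xrightarrow{p}0$, where $\theta_\omega$ is the average of $u_i(1)u_j(0)$ over $\cP_\omega$. By symmetry, consider row pairs. By Lemma \ref{l:clt}, we may replace $\hat U_i$ by $u_i(W_i)$.

Let $q(G',H')$ be the probability that $W$ is constant within each row of a given $G'\times H'$ subgrid. Given $(B_h)$, the rows are iid, so $q(G',H')=E[\phi^{G'}]$ for some $\phi\in[0,1]$ that does not depend on $G'$. Given $(A_g)$, the columns are iid, so $q(G,H')=E[\chi^{H'-1}]$. Here $\chi$ is the probability that the second column equals the first, given $(A_g)$ and the first column. Jensen's inequality, applied twice, gives
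\[
q(G',H')\le q(G,H')^{G'/G}\le q(G,H)^{\frac{G'(H'-1)}{G(H-1)}} .
\]
By \eqref{e:grid}, this tends to zero whenever $G'\asymp G$ and $H'\asymp H$.

Let $E_m$ be the event that each of the $m$ random subgrids contains a sampled discordant row pair. Fix $m$ and $L$. Inside one subgrid, take $L$ smaller subgrids that share no row or column and have sides of order $G$. With probability tending to one, each contains a discordant row pair. Choose one such pair from each, as a function of $W$. These pairs are sampled independently, each with probability at least $\kappa$. Thus $P(E_m^c)\le m(1-\kappa)^L+o(1)$. As $L$ is arbitrary, $P(E_m)\to1$.

The law of $(R,W)$ is invariant under permutations of rows and of columns, and the selection rule respects these permutations. They act transitively on the $m$-tuples of row pairs that use $m$ distinct rows and $2m$ distinct columns. Given $E_m$, the tuple selected at level $m$ is therefore uniform on this set. A tuple of iid uniform row pairs falls in the set with probability at least $1-m^2(1/G+2/H)$, which eventually exceeds $1/2$ for all $m\le\log G$. Since $|u_i(1)u_j(0)|\le4C^2$, Hoeffding's inequality shows that, given $E_m$, the level-$m$ average differs from $\theta_\omega$ by more than $x$ with probability at most $4\exp\{-mx^2/(32C^4)\}$. Hence, for each fixed $m_0$, eventually
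\[
P(|\check\theta_\omega-\theta_\omega|>x)\le P(E_{m_0}^c)+\sum_{m\ge m_0}4\exp\{-mx^2/(32C^4)\}.
\]
Letting the population grow, and then letting $m_0\to\infty$, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadie et al.(2023)]{AAIW}
Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023): ``When Should You Adjust Standard Errors for Clustering?'' \emph{Quarterly Journal of Economics}, 138, 1--35.

\bibitem[Aronow and Samii(2017)]{AS}
Aronow, P. M., and C. Samii (2017): ``Estimating Average Causal Effects under General Interference, with Application to a Social Network Experiment,'' \emph{Annals of Applied Statistics}, 11, 1912--1947.

\bibitem[Cameron et al.(2011)]{CGM}
Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust Inference with Multiway Clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.

\bibitem[Chiang et al.(2022)]{CKMS}
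Chiang, H. D., K. Kato, Y. Ma, and Y. Sasaki (2022): ``Multiway Cluster Robust Double/Debiased Machine Learning,'' \emph{Journal of Business \& Economic Statistics}, 40, 1046--1056.

\bibitem[Davezies et al.(2018)]{DDG}
Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2018): ``Asymptotic Results under Multiway Clustering,'' arXiv:1807.07925.

\bibitem[Fox and Sudakov(2011)]{FS}
Fox, J., and B. Sudakov (2011): ``Dependent Random Choice,'' \emph{Random Structures \& Algorithms}, 38, 68--99.

\bibitem[Harshaw et al.(2026)]{HMS}
Harshaw, C., J. A. Middleton, and F. S\"avje (2026): ``Optimized Variance Estimation under Interference and Complex Experimental Designs,'' arXiv:2112.01709.

\bibitem[Klosin and Roth(2026)]{KR}
Klosin, S., and J. Roth (2026): ``Simple Standard Errors for Complicated (Quasi-)Experimental Designs,'' arXiv:2610.12674.

\bibitem[Ross(2011)]{Ross}
Ross, N. (2011): ``Fundamentals of Stein's Method,'' \emph{Probability Surveys}, 8, 210--293.

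\bibitem[Strassen(1965)]{Strassen}
Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.

\bibitem[Xu and Yap(2024)]{XY}
Xu, R., and L. Yap (2024): ``Clustering with Potential Multidimensionality: Inference and Practice,'' arXiv:2411.13372.

\bibitem[Yap(2023)]{Yap23}
Yap, L. (2023): ``Design-Based Multi-Way Clustering,'' arXiv:2309.01658.

\bibitem[Yap(2024)]{Yap24}
Yap, L. (2024): ``Asymptotic Theory for Two-Way Clustering,'' arXiv:2301.03805.

\bibitem[Yap(2026)]{Yap26}
Yap, L. (2026): ``Variance Estimation with Dependence and Heterogeneous Means,'' arXiv:2603.11497.

\end{thebibliography}

\end{document}
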